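# A critical reach for the sample complexity of manifold fitting

Claude

*Autonomous unpublished manuscript*

## Abstract

Narayanan and Mitter showed that fitting a $d$-dimensional manifold of volume $V$ and small reach $\tau$ to data in the unit ball of $\mathbb R^m$ requires a number of samples linear in $V$. We show that this lower bound extends exactly up to $\tau=1/\sqrt2$. Fix $d$, $\tau$, a sufficiently small error and a failure probability of at most $1/2$, and impose no bound on the volume. The minimax sample complexity is then $e^{\Theta(m)}$ if $\tau<1/\sqrt2$, is $\Theta(m)$ if $\tau=1/\sqrt2$, and is $O(1)$ if $\tau>1/\sqrt2$. More precisely, for $\tau\ge1/\sqrt2$ it has order $\min\{V,m,(2\tau^2-1)^{-1}\}$ once this quantity is large, with no logarithmic factors. These statements remain true when the manifold must be connected. To prove this we construct, for every $d$, connected closed manifolds of arbitrarily large volume and reach greater than $1/\sqrt2$ in high dimensional unit spheres. The same examples show that, for connected manifolds with $\tau\le 1/\sqrt2$, constant error, and large volume and ambient dimension, the sample complexity is $V/\tau^{d-1}$ up to logarithms.

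## 1 Introduction

Guarantees for fitting a manifold to high dimensional data usually assume bounds on three quantities: dimension, reach and volume. Under these assumptions, Narayanan and Mitter [14] proved that Empirical Risk Minimization (ERM) succeeds with a sample size that does not depend on the ambient dimension $m$. They also proved that every rule needs on the order of $V/\tau^d$ samples.

That lower bound uses a union of many small spheres, and its proof needs $\tau<1/(2\sqrt2)$. A closed manifold in the unit ball can have any reach up to $1$, and in applications it is often connected. It is therefore natural to ask when the volume really has to be paid for. We answer this for fixed dimension, error and confidence.

1. For $\tau\ge1/\sqrt2$, the sample complexity has order $k=\min\{V,m,(2\tau^2-1)^{-1}\}$ when $k$ is large, and ERM attains it (Theorem 1). This holds for every fixed error in $(0,1)$, with or without connectedness. In particular, for a fixed reach above $1/\sqrt2$, no lower bound can grow with $V$ indefinitely.
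2. For $\tau\le1/\sqrt2$ and error at most $\tau^2/128$, the sample complexity is the smaller of the volume and the size of an optimal spherical code, up to logarithms and a constant factor in the dimension of the code (Theorem 2). Strictly below $1/\sqrt2$, it grows linearly in $V$ until $V$ is exponential in $m$, even for connected manifolds (Theorem 3).
3. For connected manifolds with $\tau\le1/\sqrt2$, the rate is $V/\tau^{d-1}$ up to logarithms, provided this number is large and at most $m$, and the error is at most $1/2$ (Theorem 4). Thus one power of the curvature in the lower bound of [14] comes from disconnectedness.

Two arguments carry most of the weight. The first is the construction of long connected tubes at the critical reach (Theorem 9). A disconnected example is easy: take great spheres in mutually orthogonal subspaces. A connected example must keep its curvature at most $\sqrt2$ and never return to within an acute angle of a point it has left. The second is a uniform bound for a soft minimum of distances (Theorem 8). It uses a Bessel inequality that holds from the critical reach upward, and it removes the logarithms that come from the Fat-Shattering dimension.

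We do not optimize the dependence on the error, and we do not determine the base of the exponential below the critical reach.

## 2 Connections and related work

Fefferman, Mitter and Narayanan [9] improved the upper bound of [14] to about $V(\tau^{-d}+(\tau\epsilon)^{-d/2})\epsilon^{-2}$ times a fourth power of a logarithm. Both bounds grow with $V$ at every reach. Our lower bounds use random priors, as in [14], and the proof of Theorem 2 refines the union of spheres used there.

Manifolds of large volume and controlled reach appear in the lower bounds of Aamari and Knop [2]. Kiani, Wang and Weber [12] use them to show hardness of learning neural networks, and observe that hardness disappears when the reach is very large. Feng and Adler [10] showed that embeddings by spherical harmonics, whose volumes are unbounded, have reach bounded below by a constant depending on $d$. To our knowledge, the optimal constant for connected manifolds has not been identified before.

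Gromov [11] and Petrunin [16] study submanifolds of a ball with small normal curvature, and Chodosh and Li [7] treat the product of a sphere and a circle. A curvature bound alone does not limit volume, since a curve can wind many times close to a circle.

The constant $1/\sqrt2$ comes from Rankin's bounds for spherical codes [17]. A related packing obstruction drives the sphere theorem in [16]. Our tubes are assembled from periodic versions of two classical extremal functions, due to Bohman [6] and Logan [13]. The first of these is the Fejér–Korovkin kernel. Lemma 12 is a quantitative instance of the known principle that random projections preserve the geometry of a manifold [4], including its reach [3].

## 3 Bounds on the sample complexity

Constants $c,C>0$ are absolute unless subscripts show their dependence, and may change from line to line. Let $B$ be the closed unit ball of $\mathbb R^m$, and put $\tau_*=1/\sqrt2$.

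A *manifold* is a nonempty compact smooth embedded submanifold without boundary, of dimension exactly $d\ge1$. Its *reach* is the largest $\tau$ such that every point at distance less than $\tau$ from it has a unique nearest point on it. This is the reciprocal of the condition number used in [14].

For $V\in(0,\infty]$ and $\tau\in(0,1]$, let $\mathcal G$ be the class of manifolds in $B$ with volume at most $V$ and reach at least $\tau$. Let $\mathcal G^c$ consist of its connected members. We assume that these classes are nonempty. For a distribution $\mathcal P$ on $B$, write
$$\mathcal L(M,\mathcal P)=\int \mathbf d(x,M)^2\,d\mathcal P(x).$$
Let $\mathcal P_n$ be the empirical measure of $n$ independent samples.

**Definition 1.** *For $\epsilon,\delta\in(0,1)$, the sample complexity $s(\mathcal F)$ is the least $n$ for which there is a measurable, possibly randomized rule with the following property. For every $\mathcal P$ on $B$, it maps $n$ samples to some $\hat M\in\mathcal F$ such that, with probability at least $1-\delta$,*
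$$\mathcal L(\hat M,\mathcal P)\le\inf_{M\in\mathcal F}\mathcal L(M,\mathcal P)+\epsilon .$$

All our lower bounds on $s(\mathcal F)$ use only distributions supported on a member of $\mathcal F$.

### 3.1 Reach at least the critical value

**Theorem 1.** *Let $\tau\ge\tau_*$ and $k=\min\{V,m,(2\tau^2-1)^{-1}\}$, where $1/0=\infty$. Let $\mathcal F$ be $\mathcal G$ or $\mathcal G^c$.*

*(a) If $n\ge C_{d,\epsilon}k+C\epsilon^{-2}\log(1/\delta)$, then with probability at least $1-\delta$,*
$$\sup_{M\in\mathcal F}|\mathcal L(M,\mathcal P_n)-\mathcal L(M,\mathcal P)|\le\epsilon/4 .$$
*Hence ERM with tolerance $\epsilon/2$ succeeds with $n$ samples.*

*(b) If $k\ge C_{d,\epsilon,\delta}$, then $s(\mathcal F)\ge c_{d,\epsilon,\delta}\,k$.*

### 3.2 Reach at most the critical value

Call a set *$r$-separated* if its distinct points are at distance at least $r$. Let $A(g,\tau)$ be the largest size of a $2\tau$-separated subset of the unit ball of $\mathbb R^g$. Lifting the ball to a hemisphere does not decrease distances. So $A(g,\tau)$ lies between the sizes of optimal spherical codes of chordal distance $2\tau$ in $\mathbb R^g$ and in $\mathbb R^{g+1}$.

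Let $v_\tau$ be the volume of a round $d$-sphere of radius $\tau$, and put
$$k(g)=\min\{V/v_\tau,\ A(g,\tau)\}.$$

**Theorem 2.** *Let $\tau\le\tau_*$, $\epsilon\le\tau^2/128$, $\delta\le1/2$, $V\ge v_\tau$ and $g=\lfloor m/(Cd)\rfloor\ge1$. Then*
$$\tfrac1{10}\lfloor k(g)\rfloor\ \le\ s(\mathcal G)\ \le\ C_{d,\epsilon,\delta}\,k(m)\log^4(2+k(m)).$$
*The upper bound also holds for $\mathcal G^c$.*

**Theorem 3.** *Let $\tau<\tau_*$, $\epsilon\le\tau^2/128$, $\delta\le1/2$, and*
$$k=\min\{V,\ \exp(c_d(1-2\tau^2)^2m)\}.$$
*If $k\ge C_d$, then both $s(\mathcal G)$ and $s(\mathcal G^c)$ are at least $c_dk$.*

Since $A(m,\tau)\le(1+1/\tau)^m$, Theorems 1–3 with $V=\infty$ give the three regimes in the abstract.

**Theorem 4.** *Let $\tau\le\tau_*$, $\epsilon,\delta\le1/2$ and $k=V/\tau^{d-1}$. If $C_d\le k\le m$, then*
$$c_dk\le s(\mathcal G^c)\le C_{d,\epsilon,\delta}\,k\log^4k .$$

The upper bounds are proved in Sections 4 and 5, and the lower bounds in Section 7.

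## 4 Relating reach to spherical codes

We use the following facts about a manifold $M$, whose intrinsic distance is denoted $d_M$.

- **(F1)** The reach is at least $\tau$ if and only if $\mathbf d(y-x,T_xM)\le|y-x|^2/(2\tau)$ for all $x,y\in M$ [8, Theorem 4.18].
- **(F2)** If the reach is at least $\tau$ and $|x-y|<2\tau$, then $d_M(x,y)\le2\tau\arcsin(|x-y|/2\tau)<\pi\tau$ [5, Lemma 3].
- **(F3)** If the reach is at least $\tau$, unit speed geodesics have acceleration at most $1/\tau$ [15, Proposition 6.1]. By the Gauss equation, sectional curvatures are then at least $-2/\tau^2$.
- **(F4)** If $M\in\mathcal G$ and $r\le\tau/2$, an $r$-separated subset of $M$ has at most $C_dV/r^d$ points. This follows from the volume bound for small balls in [15, Lemma 5.3].
- **(F5)** If $M$ is connected and has reach exactly $\rho$, then either some unit speed geodesic has acceleration $1/\rho$, or some chord of length $2\rho$ is normal to $M$ at both ends [1, Theorem 3.4].

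An *$r$-net* of $M$ is a subset of $M$ that comes within distance $r$ of every point of $M$.

**Lemma 5.** *If $M$ has reach at least $\tau$ and $0<r\le\tau$, then $M$ has an $r$-net that is a union of at most $(C\tau/r)^d$ sets, each of them $2\tau$-separated.*

*Proof.* Let $Y$ be a maximal $r$-separated subset for the metric $d_M$. Join two points of $Y$ if their Euclidean distance is less than $2\tau$.

By (F2), a point of $Y$ and its neighbours lie in an intrinsic ball of radius $\pi\tau$. The open intrinsic balls of radius $r/2$ around these points are disjoint. They all lie within $7\tau$ of the centre of the one with least volume. By (F3) and the Bishop–Gromov inequality, their number is at most
$$\frac{\int_0^{7\tau}\sinh^{d-1}(\sqrt2u/\tau)\,du}{\int_0^{r/2}\sinh^{d-1}(\sqrt2u/\tau)\,du}\le(C\tau/r)^d .$$
A greedy colouring of the graph finishes the proof. □

The cardinality bounds in the next lemma are Rankin's [17].

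**Lemma 6.** *If $\tau\ge\tau_*$ and $Z\subset B$ is $2\tau$-separated, then*
$$\sum_{z\in Z}\langle x,z\rangle^2\le2|x|^2\quad\text{for all }x,\qquad |Z|\le\min\Big\{2m,\frac{2\tau^2}{2\tau^2-1}\Big\}.$$

*Proof.* Distinct points of $Z$ have inner product at most $1-2\tau^2\le0$. So the Gram matrix is $\Delta-E$, where $\Delta\preceq I$ is diagonal and $E$ has nonnegative entries. Let $\bar a$ be the vector of absolute values of the entries of $a$. Positive semidefiniteness gives
$$-a^TEa\le\bar a^TE\bar a\le a^T\Delta a .$$
Hence the Gram matrix has norm at most $2$, which is the first claim.

If $|Z|\ge2$, no point of $Z$ is zero. The Gram matrix of the normalized points has norm at most $2$, rank at most $m$ and trace $|Z|$. Thus $|Z|\le2m$. Finally,
$$4\tau^2|Z|(|Z|-1)\le\sum_{z,z'}|z-z'|^2\le2|Z|^2 .\qquad\square$$

**Lemma 7.** *For $0<\eta\le1$, every $M\in\mathcal G^c$ has an $\eta$-net with at most $1+C_d\eta^{-d}V/\tau^{d-1}$ points.*

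*Proof.* Put $r=\min(\eta,\tau)/2\ge\eta\tau/2$, and let $Z$ be a maximal $r$-separated subset of $M$. Since $M$ is connected, so is the graph joining points of $Z$ at distance less than $2r$. By (F4), a tour around a spanning tree has length at most $4r|Z|\le C_dV/r^{d-1}$. Mark the first vertex of the tour. Then mark a vertex whenever the length travelled since the last mark reaches $\eta/2$. The marked vertices form the required net. □

*Proof of the upper bounds in Theorems 2 and 4.* We use Theorem 4 of [14]. It states that if each member of a class is covered by $U$ open balls of radius $\epsilon/16$ centred on it, then
$$C\big(U\epsilon^{-4}\log^4(U/\epsilon)+\epsilon^{-2}\log(1/\delta)\big)$$
samples make all empirical losses accurate to $\epsilon/2$, with probability at least $1-\delta$.

Apply this with $\epsilon/2$ in place of $\epsilon$. Lemma 5 and (F4) give $U\le C_{d,\epsilon}k(m)$ in Theorem 2. Lemma 7 gives $U\le C_{d,\epsilon}k$ in Theorem 4. □

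## 5 Class of point sets with a bounded Gram matrix

Let $\mathcal Y$ be the family of nonempty sets $Y\subset B$ with $|Y|\le K$ and
$$\sum_{y\in Y}\langle x,y\rangle^2\le\Lambda\qquad\text{for all }x\in B. \tag{1}$$
The function classes below are separable in the supremum norm, so their suprema are measurable.

**Theorem 8.** *For every $\mathcal P$ on $B$ and $\eta\in(0,1)$,*
$$\mathbb E\sup_{Y\in\mathcal Y}|\mathcal L(Y,\mathcal P_n)-\mathcal L(Y,\mathcal P)|\le8\eta+C_{\Lambda,\eta}\sqrt{K/n}.$$

*Proof.* Put $J=\lfloor\Lambda/\eta^2\rfloor+1$ and $b=\log(2J)/(4\eta)$. Let $Y_0$ consist of the $J$ points of $Y$ with smallest norms, or of all of $Y$ if $|Y|\le J$. Define
$$S_Y(x)=\sum_{y\in Y_0}e^{-b|x-y|^2}+\eta^{-2}\sum_{y\in Y}\langle x,y\rangle^2e^{-b|x-y|^2}.$$

Fix $x\in B$, let $y^*$ be a nearest point of $Y$, and put $\rho=|x-y^*|^2$. By (1), $S_Y(x)\le2Je^{-b\rho}$.

If $y^*\in Y_0$ or $|\langle x,y^*\rangle|\ge\eta$, then $S_Y(x)\ge e^{-b\rho}$. Otherwise $|Y_0|=J$, so by (1) some $y\in Y_0$ has $|\langle x,y\rangle|<\eta$. Since $|y|\le|y^*|$, we get $|x-y|^2\le\rho+4\eta$, and so $S_Y(x)\ge e^{-b(\rho+4\eta)}$. In all cases,
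$$\big|\mathbf d(x,Y)^2+b^{-1}\log S_Y(x)\big|\le4\eta. \tag{2}$$

The kernels $e^{-b|x-y|^2}$ and $\langle x,y\rangle^2e^{-b|x-y|^2}$ are positive semidefinite. Let $\Phi_1,\Phi_2$ be their feature maps. Then $S_Y(x)=\langle w_Y,\Phi(x)\rangle$, where
$$\Phi=(\Phi_1,\Phi_2),\qquad w_Y=\Big(\sum_{y\in Y_0}\Phi_1(y),\ \eta^{-2}\sum_{y\in Y}\Phi_2(y)\Big).$$
We have $|\Phi(x)|^2\le2$. A second use of (1) gives
$$|w_Y|^2\le J^2+\eta^{-4}\sum_{y,y'\in Y}\langle y,y'\rangle^2\le J^2+\eta^{-4}\Lambda K .$$
So the class $\{S_Y\}$ has Rademacher complexity at most $C_{\Lambda,\eta}\sqrt{K/n}$.

Finally, $S_Y\ge e^{-4b}$ on $B$, and the logarithm is Lipschitz on $[e^{-4b},\infty)$. Symmetrization and contraction bound the expected uniform deviation of $\{b^{-1}\log S_Y\}$ by $C_{\Lambda,\eta}\sqrt{K/n}$. Combine this with (2). □

*Proof of Theorem 1(a).* Put $\eta=\epsilon/200$. Replace each $M$ by the $\eta$-net of Lemma 5, which changes squared distances by at most $4\eta$. By Lemma 6 and (F4), these nets lie in $\mathcal Y$ with $\Lambda=2(C/\eta)^d$ and $K\le C_{d,\epsilon}k$.

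The expected uniform deviation is therefore at most $16\eta+C_{d,\epsilon}\sqrt{k/n}\le\epsilon/8$. Losses lie in $[0,4]$. By McDiarmid's inequality, the deviation exceeds $\epsilon/4$ with probability at most $e^{-n\epsilon^2/512}\le\delta$. □

## 6 Constructing long tubes using positive definite functions

**Theorem 9.** *There is an absolute $N_0$ such that, for all $d\ge1$ and integers $N\ge N_0$, the unit sphere of $\mathbb R^{2N(d+1)}$ contains a connected $d$-dimensional manifold $T_N$ with*
$$2\,\mathrm{reach}(T_N)^2\ge1+\frac1{50N},\qquad c_dN\le\mathrm{vol}(T_N)\le C_dN .$$
*A uniform point $z\in T_N$ satisfies $\mathbb E\,zz^T\preceq(3/N)I$.*

*Proof.* **Step 1: a family of kernels.** Put $h=\pi/N$ and $p_j=\sin(jh)\tan(h/2)$ for $1\le j<N$. These weights sum to $1$ and lie in $(0,2/N]$. For $t\in\mathbb R/2\pi\mathbb Z$, let
$$P(t)=\sum_jp_je^{ijt},\qquad Q=|P|^2,\qquad \xi(t)=\frac{1-\cos t}{1-\cos h}.$$
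The recurrence $\sin((j-1)h)+\sin((j+1)h)=2\cos h\sin(jh)$ gives $(1-\xi)P=(1+e^{iNt})/2$. Hence
$$Q=\frac{\cos^2(Nt/2)}{(1-\xi)^2},\qquad \operatorname{Re}P=(1-\xi)Q .$$
Factoring $1+\cos Nt$ as a polynomial in $\cos t$ gives, for $N\ge3$,
$$Q=\prod_{j=2}^{N-1}\Big(1-\frac{\xi}{\xi_j}\Big),\qquad \xi_j=\xi((2j-1)h)\ge(1+2\cos h)^2\ge4. \tag{3}$$

For $\lambda\in[0,1]$ define
$$\varphi_\lambda=(1-\lambda\xi)Q=(1-\lambda)|P|^2+\lambda\operatorname{Re}P .$$
This is an even trigonometric polynomial of degree less than $N$, with $\varphi_\lambda(0)=1$. Its Fourier coefficients lie in $[0,2/N]$, and $\hat\varphi_\lambda(0)=(1-\lambda)\sum_jp_j^2$. Let $f_\lambda(t)\in\mathbb R^{2N-1}$ have coordinates
$$\sqrt{\hat\varphi_\lambda(0)},\qquad\sqrt{2\hat\varphi_\lambda(j)}\cos jt,\qquad\sqrt{2\hat\varphi_\lambda(j)}\sin jt\qquad(1\le j<N).$$
Then $\langle f_\lambda(t),f_\lambda(t')\rangle=\varphi_\lambda(t-t')$.

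**Step 2: the embedding.** Set $\alpha=24/25$, $\beta=6/25$ and $\gamma=(\alpha+\beta)/2=3/5$. Define
$$F(t,\omega)=2^{-1/2}\big(f_\alpha(t),\ f_\beta(t)\otimes\omega\big),\qquad\omega\in S^{d-1}.$$
When $d=1$, take only $\omega=1$. The image $T$ is connected and lies in the unit sphere.

The first harmonic of $f_\alpha$ determines $t$, and the second block then determines $\omega$. The induced metric is the product $-\varphi_\gamma''(0)\,dt^2+\frac12d\omega^2$. So $F$ is an embedding.

If two points have parameters differing by $t$ on the circle and by an angle $\theta$ on $S^{d-1}$, their inner product is
$$K(t,\theta)=\tfrac12\big(\varphi_\alpha(t)+\varphi_\beta(t)\cos\theta\big)=\tfrac12Q\,\big[(1-\alpha\xi)+(1-\beta\xi)\cos\theta\big]. \tag{4}$$

**Step 3: curvature is at most $\sqrt2$.** Write $\varphi_\lambda(hu)=1-D_\lambda u^2+E_\lambda u^4+O(u^6)$. As $N\to\infty$, this function converges to
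$$(1-\lambda u^2)\,\frac{\cos^2(\pi u/2)}{(1-u^2)^2}$$
uniformly in a complex neighbourhood of $0$. With $\kappa=\pi^2/4-2$, it follows that
$$D_\lambda\to\kappa+\lambda,\qquad E_\lambda\to\frac{\pi^4}{48}-\frac{\pi^2}2+3+\kappa\lambda .$$
The limits of $D_\beta$, $D_\gamma$ and $E_\gamma$ are $0.7074\ldots$, $1.0674\ldots$ and $0.3749\ldots$. Thus, for $N\ge N_0$,
$$3D_\beta<2D_\gamma,\qquad3E_\gamma<D_\gamma^2. \tag{5}$$

A geodesic $\zeta$ of the product metric moves along geodesics of both factors at constant speeds. So for some $w,v$,
$$\langle\zeta(\ell'+\ell),\zeta(\ell')\rangle=K(hw\ell,v\ell)=1-K_2\ell^2+K_4\ell^4+O(\ell^6),$$
where
$$K_2=D_\gamma w^2+\frac{v^2}4,\qquad K_4=E_\gamma w^4+\frac{D_\beta w^2v^2}4+\frac{v^4}{48}.$$
Differentiating gives $|\zeta'|^2=2K_2$ and $|\zeta''|^2=24K_4$. By (5),
$$K_2^2-3K_4=(D_\gamma^2-3E_\gamma)w^4+\tfrac14(2D_\gamma-3D_\beta)w^2v^2\ge0 .$$
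Hence $|\zeta''|^2\le2|\zeta'|^4$.

**Step 4: there are no short normal chords.** Suppose that a chord between distinct points is normal at both ends and is shorter than $\sqrt2$. Its endpoints have inner product $K>0$. Since $T$ lies in the unit sphere, each endpoint is a critical point of the inner product with the other.

If $\beta\xi\ge1$, the bracket in (4) is at most $(\beta-\alpha)\xi<0$, which is impossible. So $\beta\xi<1$. Also $Q>0$, and hence $\varphi_\beta(t)>0$. Criticality in $\omega$ now forces $\theta\in\{0,\pi\}$; for $d=1$ we have $\theta=0$ already. At $\theta=\pi$ the bracket equals $(\beta-\alpha)\xi\le0$, so $\theta=0$.

Thus $K=\varphi_\gamma(t)$ and $0<\xi(t)<5/3$. On this range, (3) expresses $\varphi_\gamma$ as a product of positive linear functions of $\xi$ with negative slopes. Moreover $\xi'(t)\ne0$, because $\xi(0)=0$ and $\xi(\pi)\ge4$. Therefore $\varphi_\gamma'(t)\ne0$, contradicting criticality.

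By Steps 3 and 4 and (F5), $T$ has reach at least $\tau_*$.

**Step 5: recentring.** The first coordinate of $F$ is constant, and its square is
$$\mu=\tfrac1{50}\sum_jp_j^2\in\Big[\frac1{50N},\frac1{25N}\Big].$$
Delete this coordinate and dilate by $(1-\mu)^{-1/2}$. The result $T_N$ lies in the unit sphere, and $2\,\mathrm{reach}(T_N)^2\ge(1-\mu)^{-1}\ge1+\mu$. The circle factor of $T$ has length $2N\sqrt{2D_\gamma}$, which gives the volume bounds.

For fixed $\omega$, the curve $F(\cdot,\omega)$ has the same inner products as $f_\gamma$. The eigenvalues of its second moment matrix are therefore at most $\max_j\hat\varphi_\gamma(j)\le2/N$. Averaging over $\omega$ and deleting a coordinate preserve this bound. After the dilation it is at most $3/N$. □

## 7 Minimax lower bounds

In each argument we draw $\mathcal P$ from a prior, give the rule samples $x_1,\dots,x_n$, and compare its output $\hat M$ with a fresh sample $x$.

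### 7.1 Randomly rotated tubes

**Lemma 10.** *Let $\mathcal F$ be a class of manifolds in $B$ that is invariant under orthogonal maps, and whose members have $\eta$-nets of size at most $K$. Let $z,z_1,\dots,z_n$ be i.i.d. on a member of $\mathcal F$ contained in the unit sphere, with $n\le m/2$. Let $\Pi$ project onto the span of $z_1,\dots,z_n$. Then every rule using $n$ samples has, for some $\mathcal P$, success probability at most*
$$\frac2{1-\epsilon}\Big(\eta+\mathbb E|\Pi z|+2\sqrt{\log(K+1)/m}\Big).$$

*Proof.* Let $U$ be a Haar orthogonal matrix, and put $x_i=Uz_i$ and $x=Uz$. The optimal loss is zero.

Condition on $z$, on all $z_i$ and $x_i$, and on $\hat M$. Then $x^\perp=U(z-\Pi z)$ is uniform on a centred sphere of radius at most $1$, in a subspace of dimension at least $m/2$. For $y\in B$, the variable $\langle x^\perp,y\rangle$ is therefore sub-Gaussian with variance proxy $2/m$.

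Let $Y$ be an $\eta$-net of $\hat M$ of size at most $K$. Since $|x-y|\ge1-\langle x,y\rangle$,
$$(1-\mathbf d(x,\hat M))_+\le\eta+|\Pi z|+\max_{y\in Y}\langle x^\perp,y\rangle_+ .$$
The last term has expectation at most $2\sqrt{\log(K+1)/m}$.

On the other hand, $1-u^2\le2(1-u)_+$ for $u\ge0$. So whenever the rule succeeds, $(1-\mathbf d(\cdot,\hat M))_+$ has $\mathcal P$-mean at least $(1-\epsilon)/2$. Markov's inequality completes the proof. □

For uniform points of $T_N$, Theorem 9 gives
$$\mathbb E|\Pi z|^2=\mathbb E\operatorname{tr}(\Pi\,\mathbb Ezz^T)\le3n/N. \tag{6}$$

*Proof of Theorem 1(b).* Take $N=\lfloor c_dk\rfloor$, with $c_d$ so small that
$$2N(d+1)\le m,\qquad\mathrm{vol}(T_N)\le V,\qquad\frac1{50N}\ge2\tau^2-1 .$$
Then $T_N\in\mathcal F$. Put $\eta=(1-\epsilon)(1-\delta)/12$ and let $n\le\eta^2N/3$.

Lemmas 5 and 6 allow $K\le C_{d,\eta}m$. Since $m\ge k$ is large, each of the three terms in Lemma 10 is at most $\eta$. The success probability is at most $(1-\delta)/2$. □

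*Proof of the lower bound in Theorem 4.* Take $N=\lfloor c_dk\rfloor$ and $n\le N/7500$. If $d=1$ or $\tau>1/20$, use $T_N$. Otherwise let $\Gamma_N$ be the curve given by Theorem 9 in dimension one, and use
$$\sqrt{1-\tau^2}\,\Gamma_N\times\tau S^{d-1}.$$
This product is connected, lies in the unit sphere, and has volume at most $C_dN\tau^{d-1}$. Its reach is at least $\tau$, because nearest points in a product are found factor by factor. In both cases we have a member of $\mathcal G^c$ when $c_d$ is small.

For the product, enlarge the span of the samples to include the last $d$ coordinates. By (6), in both cases $\mathbb E|\Pi z|\le1/50+1/20$. With $\eta=1/50$, Lemma 7 gives $K\le C_dm$, so the logarithmic term in Lemma 10 is at most $1/50$. The success probability is at most $0.44<1-\delta$. □

### 7.2 Spherical codes

Below the critical reach, $\hat M$ may have exponentially large nets, and the preceding union bound is not enough. We replace it by an estimate that does not involve the volume.

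**Lemma 11.** *Let $M$ have reach at least $\tau$. Let $x$ be uniform on a round $q$-sphere of radius $\rho\ge\tau$, where $q\ge C_0d$ for a suitable absolute constant $C_0\ge2$. Then $\mathbb P[\mathbf d(x,M)\le\tau/8]\le1/100$.*

*Proof.* Let $Z$ be $2\tau$-separated. For each $y\in Z$ within $\tau/4$ of the sphere, choose a point $p_y$ of the sphere within $\tau/4$ of $y$. The part of the sphere within $\tau/4$ of $y$ lies in the cap of chordal radius $\tau/2$ about $p_y$. The open caps of chordal radius $3\tau/4$ about the points $p_y$ are disjoint.

A cap of chordal radius $a$ has area proportional to
$$\int_0^au^{q-1}\Big(1-\frac{u^2}{4\rho^2}\Big)^{(q-2)/2}du .$$
Comparing the two radii gives
$$\mathbb P[\mathbf d(x,Z)\le\tau/4]\le(2/3)^q(64/55)^{q/2}\le(3/4)^q .$$
By Lemma 5 with $r=\tau/8$, the probability in the statement is at most $C^d(3/4)^q$. □

**Observation 1.** *Let $\epsilon\le\tau^2/128$ and $\delta\le1/2$, and consider a prior on distributions supported on members of $\mathcal F$. If $\mathbb P[\mathbf d(x,\hat M)\le\tau/8]<1/4$, then the rule does not satisfy Definition 1.*

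Indeed, a successful output has at least half the mass of $\mathcal P$ within distance $\tau/8$.

*Proof of the lower bound in Theorem 2.* Put $q=\lceil C_0d\rceil$ and $k=\lfloor k(g)\rfloor$. Choose the constant in the definition of $g$ so that $(g+1)(q+2)\le m$.

Lifting a separated set to a hemisphere gives unit vectors $u_1,\dots,u_k\in\mathbb R^{g+1}$ with $\langle u_i,u_j\rangle\le1-2\tau^2$ for $i\ne j$. Define
$$\Sigma_j=\{2^{-1/2}\,u_j\otimes(1,\omega):\omega\in S^q\}.$$
These are round $q$-spheres of radius $\tau_*$ in the unit sphere. Points on different spheres have inner product
$$\langle u_i,u_j\rangle\,\frac{1+\langle\omega,\omega'\rangle}2\le1-2\tau^2,$$
where we used $1-2\tau^2\ge0$. So the spheres are at mutual distance at least $2\tau$.

Inside each $\Sigma_j$, independently choose a uniformly rotated round $d$-sphere of radius $\tau$. The union of these spheres has volume $kv_\tau\le V$, and by (F1) it has reach at least $\tau$. Let $\mathcal P$ be uniform on this union.

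If $n\le k/10$, then with probability at least $0.9$ the index $j$ of the fresh sample has not been seen. Given such an index, $x$ is uniform on $\Sigma_j$ and independent of $\hat M$. By Lemma 11, $\mathbb P[\mathbf d(x,\hat M)\le\tau/8]\le0.11$. Apply Observation 1. □

### 7.3 Randomly projected tubes

Let $G$ be an $m\times2N(d+1)$ matrix with independent $\mathcal N(0,1/m)$ entries. The next lemma is proved in the appendix.

**Lemma 12.** *Let $N\ge N_0$, $0<\eta\le1/10$ and $m\ge C_d\eta^{-2}\log N$. With probability at least $0.9$, the set $(1+\eta)^{-1}GT_N$ is a connected manifold in $B$, with volume at most $\mathrm{vol}(T_N)$ and reach at least $\tau_*\big(\frac{1-\eta}{1+\eta}\big)^2$.*

*Proof of Theorem 3.* Put $\eta=(1-2\tau^2)/10$, so that
$$\Big(\frac{1-\eta}{1+\eta}\Big)^4\ge1-8\eta\ge2\tau^2 .$$
Take $N=\lfloor c_dk\rfloor$. For small enough constants $c_d$, Lemma 12 applies and $\mathrm{vol}(T_N)\le V$. Thus the event $\mathcal E$ that $(1+\eta)^{-1}GT_N\in\mathcal G^c$ has probability at least $0.9$.

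Let $z,z_1,\dots,z_n$ be independent and uniform on $T_N$, with $n\le N/200$. Put $x_i=Gz_i/(1+\eta)$ and $x=Gz/(1+\eta)$. On inputs outside $B$, let the rule output a fixed member of its class.

Given the $z$'s, we have $G(z-\Pi z)=|z-\Pi z|\,X$, where $X\sim\mathcal N(0,I/m)$ is independent of $G\Pi$. The matrix $G\Pi$ determines the samples. Hence, given also $G\Pi$, $\hat M$ and $|X|$, the point $x$ is uniform on an $(m-1)$-sphere of radius $|z-\Pi z||X|/(1+\eta)$.

By (6), $|z-\Pi z|\ge0.9$ except with probability at most $0.1$. The assumption $k\ge C_d$ makes $m$ large. So $m-1\ge C_0d$, and $|X|\ge0.9$ except with probability at most $0.1$. Outside these two events, the radius is at least $0.81/1.1>\tau$. Lemma 11 now gives
$$\mathbb P[\mathbf d(x,\hat M)\le\tau/8\mid\mathcal E]\le0.21/0.9<1/4 .$$
Apply Observation 1 to the prior conditioned on $\mathcal E$. □

## 8 Implications

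### 8.1 Testing

A tester must accept distributions supported on a member of $\mathcal G$, and reject those with $\inf_{M\in\mathcal G}\mathcal L(M,\mathcal P)>\epsilon$, each with probability at least $2/3$. Under the assumptions of Theorem 2, it needs at least $\sqrt{2k/3}$ samples, where $k=\lfloor k(g)\rfloor$.

To see this, compare the prior of Section 7.2 with the uniform distribution on $\bigcup_j\Sigma_j$. By Lemma 11, the latter has loss at least $0.99\tau^2/64>\epsilon$ for every member of $\mathcal G$. When no index $j$ repeats, the samples have the same law in both cases. The total variation distance is therefore at most $n^2/(2k)$, and a tester needs it to be at least $1/3$.

Now let $V=\infty$ and fix $d,\tau,\epsilon$. For $\tau<\tau_*$, greedy packing gives $A(g,\tau)\ge e^{(1-2\tau^2)^2g/2}$, so testing takes exponentially many samples in $m$. For $\tau>\tau_*$, Theorem 1(a) gives a tester whose sample size is independent of $m$. Testing thus has the same critical reach as fitting.

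### 8.2 The largest reach of a large manifold

Let $R_d(V)$ be the supremum of the reach over connected $d$-manifolds of volume at least $V$, in unit balls of all dimensions. Then
$$R_d(V)=\frac1{\sqrt2}+\Theta_d\Big(\frac1V\Big)\qquad(V\to\infty).$$

The lower bound is Theorem 9. For the upper bound, suppose that $M$ has reach $\tau>\tau_*$, and take a maximal $2\tau$-separated subset of $M$. By (F2), the intrinsic balls of radius $\pi\tau$ about its points cover $M$. Each has volume at most $C_d$, by (F3) and Bishop's inequality. Lemma 6 then gives $\mathrm{vol}(M)\le C_d/(2\tau^2-1)$.

## A Proof of Lemma 12

Let $P_z$ be the orthogonal projection onto the normal space of $T_N$ at $z$. Let $W$ consist of the vectors
$$z,\qquad\frac{z'-z}{|z'-z|},\qquad\frac{\sqrt2\,P_z(z'-z)}{|z'-z|^2},\qquad z\ne z'\in T_N. \tag{7}$$
By (F1), $W$ lies in the unit ball. We first bound its covering numbers.

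Shifts of $t$ and rotations of $\omega$ act on the ambient space by orthogonal maps, and act transitively on $T_N$. Their generators form a space $\mathfrak h$ of skew-symmetric matrices, of dimension at most $d^2$. The generator of the shift has norm at most $N$, and it moves points of $T_N$ at speed comparable to $N$.

Fix $z_0\in T_N$. Since the metric is a product, each unit speed geodesic from $z_0$ has the form $\ell\mapsto e^{\ell X}z_0$, with $X\in\mathfrak h$ and $\|X\|\le C$. The intrinsic diameter is at most $CN$. Thus every pair in (7) can be written as
$$z=e^{X_0}z_0,\qquad z'=e^{X_0}e^{\ell X}z_0,$$
where $X_0\in\mathfrak h$, $\|X_0\|\le CN$ and $\ell=d_{T_N}(z,z')\le CN$.

By Taylor's formula, $z'-z=\ell\,a$ and $P_z(z'-z)=\ell^2b$, where
$$a=e^{X_0}\int_0^1Xe^{u\ell X}z_0\,du,\qquad b=e^{X_0}P_{z_0}\int_0^1(1-u)X^2e^{u\ell X}z_0\,du .$$
By (F2), $|z'-z|\ge\min(\sqrt2,2\ell/\pi)$, so $|a|\ge c/N$.

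The vectors in (7) are $e^{X_0}z_0$, $a/|a|$ and $\sqrt2\,b/|a|^2$. The exponential map is $1$-Lipschitz on skew-symmetric matrices. Hence these vectors are $N^C$-Lipschitz functions of the admissible triples $(X_0,X,\ell)$. The triples lie in a ball of radius $CN$ in a normed space of dimension at most $3d^2$. So for $r\le1$, the set $W$ can be covered by $(N^C/r)^{3d^2}$ balls of radius $r$.

For a standard Gaussian vector $g$, Dudley's inequality now gives $\mathbb E\sup_{w\in W}|\langle g,w\rangle|\le C_d\sqrt{\log N}$. The matrix deviation inequality [18, Theorem 9.1.1] states that
$$\mathbb E\sup_{w\in W}\big||Gw|-|w|\big|\le\frac C{\sqrt m}\,\mathbb E\sup_{w\in W}|\langle g,w\rangle| .$$
By Markov's inequality and the assumption on $m$, the supremum on the left is at most $\eta$ with probability at least $0.9$.

On this event, $H=G/(1+\eta)$ maps $T_N$ into $B$, and
$$\frac{1-\eta}{1+\eta}\,|z'-z|\le|Hz'-Hz|\le|z'-z|\qquad(z,z'\in T_N).$$
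So $H$ embeds $T_N$ and does not increase its volume. Finally,
$$\mathbf d\big(Hz'-Hz,\ H\,T_zT_N\big)\le|HP_z(z'-z)|\le\frac{|z'-z|^2}{\sqrt2}\le\Big(\frac{1+\eta}{1-\eta}\Big)^2\frac{|Hz'-Hz|^2}{2\tau_*}.$$
The bound on the reach follows from (F1). □
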